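# Multilevel SHANG++: The Complexity of Preconditioning under Euclidean Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, a preconditioner of condition number $K$ that leaves a relative condition number $\kappa$ lowers the accelerated complexity from $\sqrt{K\kappa}$ to $\sqrt\kappa$. We determine how much of this gain remains when unbiased stochastic gradients satisfy the multiplicative noise scaling (MNS) condition, with constant $\sigma$, only in the Euclidean norm. We construct a multilevel version of SHANG++ and prove a nearly matching lower bound for all randomized algorithms in high dimension. Suppose that $\kappa$ is bounded away from $1$, $\sigma$ is bounded away from $0$, and the relative accuracy $\varepsilon$ is below a constant. On smooth strongly convex objectives, the minimax expected number of gradient calls is then $(1+\sigma^2)T^{1+o(1)}\ln(1/\varepsilon)$ as $K\kappa\to\infty$, for an explicit function $T(K,\kappa)$. Up to logarithms, $T=\sqrt\kappa\,K^{1/3}$ for $K\le\kappa^{3/2}$, and infinitely many further power laws follow as $K$ grows. For fixed $\kappa>1$, $T=\exp\big((1+o(1))\sqrt{\ln K\ln\ln K}\big)$. For smooth convex objectives and $\varepsilon$ below a constant times $K^{-2/3}$, the complexity is $(1+\sigma^2)K^{1/3}\varepsilon^{-1/2}$ up to logarithms.

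**Keywords:** Stochastic acceleration; Multiplicative noise scaling; Preconditioning; Multilevel method; Lower bounds

## 1. Introduction

Large training problems and discretized variational problems both take the form
$$
\min_{x\in\mathbb R^d} f(x),
$$
and both are often ill-conditioned. The standard remedies are momentum and preconditioning. We study their combination when $f$ is accessible only through a stochastic gradient oracle. A call at $x$ returns a fresh sample $g(x)$ from a distribution that depends only on $x$, with $\mathbb E g(x)=\nabla f(x)$.

**Definition 1.1 (MNS).** The oracle satisfies the multiplicative noise scaling condition with constant $\sigma\ge0$ if
$$
\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2\|\nabla f(x)\|^2\qquad\text{for all }x. \tag{1.1}
$$

This is also called strong growth, with constant $\rho:=1+\sigma^2$. Momentum is well understood under (1.1). Vaswani et al. [2], Gupta et al. [3] and Hermant et al. [4] obtain the accelerated complexity multiplied by $\rho$. Yu, Chen and Feng [1] obtain it with SHANG and SHANG++, which discretize a Hessian-driven flow.

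Preconditioning is less well understood, because (1.1) is not invariant under a change of metric. Suppose that a symmetric matrix $P$ is known with
$$
I\preceq P\preceq KI,\qquad P\preceq\nabla^2f(x)\preceq\kappa P .
$$
With exact gradients, $O(\sqrt\kappa\ln(1/\varepsilon))$ calls suffice for any $K$. Under (1.1), SHANG++ can ignore $P$, which costs $O(\rho\sqrt{K\kappa}\ln(1/\varepsilon))$. It can also run in the metric of $P$. There the relative variance can be as large as $K\sigma^2$, and the guarantee becomes $O((1+K\sigma^2)\sqrt\kappa\ln(1/\varepsilon))$. For noise of constant size, using the preconditioner gives the worse bound.

Existing analyses reflect this difficulty. Adam-SHANG [5] and the matrix strong growth condition of [6] assume the noise bound in the norm of the preconditioner. Meng et al. [7] keep the Euclidean condition, and their rate for preconditioned SGD deteriorates with the square of the preconditioner's condition number. Ainsworth and Glusa [8] analyze multigrid under a different model of random faults. Deterministic relative errors, without a preconditioner, are studied in [9, 10]. To our knowledge, it was not known whether an inexact preconditioner can improve on the order $\sqrt{K\kappa}$ under (1.1) with noise of constant size.

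Our goal is to find the best complexity for every pair $(K,\kappa)$. The answer is expressed through
$$
L=K\kappa,\qquad r=4\sqrt{\kappa(1+\ln L)},\qquad T=\min_{i=0,1,2,\dots}\big(L\,r^{i(i+1)/2}\big)^{1/(i+2)} . \tag{1.2}
$$
The term $i=0$ is the bound of [1]. The contributions are the following.

1. We add a Euclidean gradient correction to preconditioned SHANG++ and apply the method recursively to Moreau envelopes of $f$. For every $\kappa>1$ and $\sigma\ge0$, it reaches relative accuracy $\varepsilon\le1/2$ with $\rho T^{1+o(1)}\ln(1/\varepsilon)$ expected calls as $L\to\infty$ (Theorem 2.1).

2. We prove a lower bound of the same form for all randomized algorithms (Theorem 3.1). It holds for $\kappa$ bounded away from $1$, $\sigma$ bounded away from $0$, and $\varepsilon$ below a constant. The hard instances are high-dimensional quadratics with diagonal $P$.

3. In this range, the factor lost to the mismatch of norms is $K^{1/3}$, up to logarithms, when $K\le\kappa^{3/2}$. For fixed $\kappa$ it is $\exp((1+o(1))\sqrt{\ln K\ln\ln K})$, which is below every positive power of $K$ and above every power of $\ln K$ (Corollary 3.1).

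4. For convex objectives we obtain the accelerated rate with the factor $\rho K^{1/3}$, up to logarithms. This is optimal for $\sigma$ bounded away from $0$ and sufficiently small $\varepsilon$ (Theorem 2.2 and Corollary 3.2).

Several tools come from earlier work. The Lyapunov function is that of [1]. Acceleration of inexact proximal steps underlies Catalyst [11], and nested iterations across scales appear in [12]. We reduce bias with the randomized telescoping sum of Blanchet and Glynn [13], which Asi et al. [14] applied to Moreau envelopes. The lower bound builds on Nesterov's chain [15], random hidden directions [16], and oracles that reveal a direction with small probability [17]. The new elements are the step in two metrics, the balance of precision across levels, and the nested quadratic that matches this balance.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=\langle Qx,x\rangle$, and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The class $\mathcal S_{\mu,\kappa}(Q)$ consists of the differentiable functions with
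$$
\frac\mu2\|y-x\|_Q^2\le D_f(y,x)\le\frac\kappa2\|y-x\|_Q^2\qquad\text{for all }x,y.
$$
Smoothness refers to the Euclidean norm unless a metric is named. A minimizer of $f$ is denoted by $x^\star$, and $I\preceq P\preceq KI$ throughout. The constant $C$ may change from line to line.

An algorithm knows $P,K,\kappa,\sigma$ and may compute freely with $P$. It sees $f$ only through $g$. We let $\mathcal N(K,\kappa,\sigma,\varepsilon)$ be the infimum of the worst-case expected number of calls among algorithms that guarantee
$$
\mathbb E[f(\hat x)-f(x^\star)]\le\varepsilon\,[f(x_0)-f(x^\star)] \tag{1.3}
$$
for all dimensions, all $P$, all $f\in\mathcal S_{1,\kappa}(P)$, all $x_0$, and all oracles satisfying (1.1).

Section 2 presents the method and Section 3 the lower bound. Section 4 contains the complete proofs, and Section 5 concludes.

## 2. Multilevel SHANG++

### 2.1. A hierarchy of Moreau envelopes

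Let $\kappa>1$. There is a unique integer $m\ge0$ and a unique $s\in(1,r]$ with
$$
L=s^{m+2}r^{m(m+3)/2}. \tag{2.1}
$$
For every integer $i\ge0$,
$$
L\,r^{i(i+1)/2}=(sr^m)^{i+2}\cdot\big(r^{(i-m)(i-m+1)/2}s^{m-i}\big). \tag{2.2}
$$
The last factor is at least one and equals one at $i=m$. Hence $T=sr^m$. Since $r\ge4$, (2.1) gives $m^2/2\le\ln L\le2(m+1)^2\ln r$. Therefore
$$
(m+1)\sqrt\kappa\le r\le7(m+1)\sqrt{\kappa\ln r}. \tag{2.3}
$$

We split $L$ into the factors
$$
\Lambda_0=s^2,\qquad\Lambda_j=sr^{j+1}\quad(1\le j\le m),
$$
and set
$$
L_0=L,\qquad L_{j+1}=L_j/\Lambda_j,\qquad t_j=L_j^{-1}-L^{-1},\qquad h_j=t_{j+1}-t_j .
$$
By (2.1), $L_{m+1}=1$. Define $f_0=f$ and
$$
f_{j+1}(y)=\min_xF_{j,y}(x),\qquad F_{j,y}(x)=f_j(x)+\frac1{2h_j}\|x-y\|^2 .
$$
All $f_j$ have the same minimizers and the same minimum value. If $p$ minimizes $F_{j,y}$, then
$$
\nabla f_{j+1}(y)=\frac{y-p}{h_j}=\nabla f_j(p). \tag{2.4}
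$$

Level $j$ estimates $\nabla f_{j+1}$ by minimizing $F_{j,y}$. With $P_j=(P^{-1}+t_jI)^{-1}$, its metric and condition number are
$$
Q_0=h_0^{-1}I,\quad\kappa_0=s^2,\qquad\qquad Q_j=P_j+h_j^{-1}I,\quad\kappa_j=\kappa\quad(1\le j\le m).
$$
Note that $\kappa_j\le\Lambda_j$. For $j\ge1$ we have $Q_j^{-1}=h_j(I+t_jP)(I+t_{j+1}P)^{-1}$, which requires one shifted solve with $P$. We also put $\kappa_{m+1}=\kappa$ and $\alpha_j=(8\kappa_j)^{-1/2}$.

### 2.2. A gradient correction in two metrics

SHANG++ takes its dissipation from an auxiliary gradient step $x\mapsto x^+$. We take half of this step in the metric of the preconditioner and half in the metric of the noise.

**Lemma 2.1.** *Let $Q\succeq h^{-1}I$ and $0<\kappa'\le\Lambda$. Suppose that $F\in\mathcal S_{0,\kappa'}(Q)$ is $(\Lambda/h)$-smooth. For any $x$ and any $g=\nabla F(x)+\xi$, define*
$$
x^+=x-\frac1{4\kappa'}Q^{-1}g-\frac h{4\Lambda}g . \tag{2.5}
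$$
*Then*
$$
F(x^+)\le F(x)-\frac1{16\kappa'}\|g\|_{Q^{-1}}^2-\frac h{8\Lambda}\|\nabla F(x)\|^2+\frac h{4\kappa'}\|\xi\|^2 .
$$

*Proof.* For each $S\in\{(\kappa'Q)^{-1},(h/\Lambda)I\}$, smoothness gives
$$
\begin{aligned}
F(x-\tfrac12Sg)&\le F(x)-\tfrac12\langle\nabla F(x),Sg\rangle+\tfrac18\|g\|_S^2\\
&=F(x)+\tfrac14\|\xi\|_S^2-\tfrac14\|\nabla F(x)\|_S^2-\tfrac18\|g\|_S^2 .
\end{aligned}
$$
The point $x^+$ is the midpoint of these two steps, and both matrices satisfy $S\preceq(h/\kappa')I$. Average the two inequalities, use convexity, and drop two nonpositive terms. ∎

**Remark 2.1 (Role of the Euclidean correction).** The term $-\frac h{8\Lambda}\|\nabla F(x)\|^2$ is measured in the same norm as the noise. It absorbs a relative variance of order $\kappa'/\Lambda$.

### 2.3. The method for strongly convex minimization

We call a random vector $G$ an estimate of $\nabla f_j(x)$ with *precision* $M\ge1$ if
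$$
\mathbb E\|G-\nabla f_j(x)\|^2\le\frac1M\|\nabla f_j(x)\|^2,\qquad
\|\mathbb EG-\nabla f_j(x)\|^2\le\frac{\alpha_j}M\|\nabla f_j(x)\|^2 . \tag{2.6}
$$
The bias must be smaller than the noise by a factor of order $\kappa_j^{-1/4}$. The same scale occurs for deterministic relative errors in [9].

**Algorithm 1 (Multilevel SHANG++).** Let $J=\lceil\log_2(1/\alpha_1)\rceil$. Every call below uses fresh randomness.

- $\mathrm{Grad}_0(x,M)$ returns the mean of $\lceil\rho M\rceil$ oracle calls at $x$.

- $\mathrm{Solve}_j(y,M)$ sets $x_0^+=v_0=y$ and $N=\lceil2\alpha_j^{-1}\ln(4\Lambda_jM)\rceil$. For $k=1,\dots,N$ it computes
$$
\begin{aligned}
M_k&=6\Lambda_j/\kappa_j+96\alpha_jM(1-\alpha_j/4)^{N-k},\\
x_k&=(x_{k-1}^++\alpha_jv_{k-1})/(1+\alpha_j),\\
g_k&=\mathrm{Grad}_j(x_k,M_k)+(x_k-y)/h_j,\\
v_k&=(1-\alpha_j)v_{k-1}+\alpha_jx_k-\alpha_jQ_j^{-1}g_k,\\
x_k^+&=x_k-\tfrac1{4\kappa_j}Q_j^{-1}g_k-\tfrac{h_j}{4\Lambda_j}g_k .
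\end{aligned} \tag{2.7}
$$
It returns $(y-v_N)/h_j$.

- $\mathrm{Grad}_{j+1}(y,M)$ draws $\iota\in\{0,\dots,J\}$ with $\mathbb P(\iota\ge i)=2^{-i}$. It computes $Z_i=\mathrm{Solve}_j(y,2^{i+4}J^2M)$ for $0\le i\le\iota$ and returns
$$
Z_0+\sum_{i=1}^{\iota}2^i(Z_i-Z_{i-1}).
$$

- The main loop starts from $y=x_0$, repeats $y\leftarrow y-\mathrm{Grad}_{m+1}(y,16)$ a total of $\lceil2\ln(L/\varepsilon)\rceil$ times, and returns $y$.

Without the last term of $x_k^+$, (2.7) is the strongly convex SHANG++ recursion of [1] in the metric $Q_j$.

**Theorem 2.1.** *Let $K\ge1$, $\kappa>1$, $\sigma\ge0$ and $0<\varepsilon\le1/2$. Let $f\in\mathcal S_{1,\kappa}(P)$, and let the oracle be unbiased and satisfy (1.1). Then Algorithm 1 achieves (1.3). Its expected number of oracle calls is at most*
$$
\rho\,T\,(\ln r)^{C(m+1)}\ln(1/\varepsilon),
$$
*where $C$ is an absolute constant.*

The full proof is in Section 4.1.

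*Proof outline.* Ignore logarithms and the factor $\rho$. For $j\ge1$, an estimate of $\nabla f_j$ with precision $M$ costs $sr^{j-1}+M$ calls. The two terms add because the precisions $M_k$ grow geometrically, so the part proportional to $M$ sums to $O(M)$. By Lemma 2.1, level $j$ is stable at precision $\Lambda_j/\kappa\approx sr^{j-1}$. This precision therefore costs no more than the nested solve already does. Each level multiplies the cost by $r$ and removes a factor $\Lambda_j$ from $L$.

### 2.4. The method for convex minimization

Level $0$ uses only convexity of $f$. Placing a convex accelerated iteration above it gives a two-level method. We normalize the smoothness constant in the metric $P$ to one.

**Theorem 2.2.** *Let $f\in\mathcal S_{0,1}(P)$ have a minimizer $x^\star$, let the oracle be unbiased and satisfy (1.1), and let $0<\varepsilon\le1/2$. The two-level method of Section 4.2 returns $\hat x$ with*
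$$
\mathbb E[f(\hat x)-f(x^\star)]\le\varepsilon\|x_0-x^\star\|_P^2 \tag{2.8}
$$
*after at most $C\rho K^{1/3}\varepsilon^{-1/2}\ln^3(K/\varepsilon)$ expected calls, where $C$ is an absolute constant.*

## 3. Lower Bound and Minimax Complexity

**Theorem 3.1.** *Fix $\underline\kappa>1$ and $\underline\sigma>0$. There are $\varepsilon_0=\varepsilon_0(\underline\kappa)\in(0,1/2]$ and $C=C(\underline\kappa,\underline\sigma)$ such that, for all $K\ge1$, $\kappa\ge\underline\kappa$, $\sigma\ge\underline\sigma$ and $0<\varepsilon\le\varepsilon_0$,*
$$
\mathcal N(K,\kappa,\sigma,\varepsilon)\ge\rho\,T\,(\ln r)^{-C(m+1)}\ln(1/\varepsilon).
$$
*The bound holds already for quadratic $f$ and diagonal $P$ in sufficiently high dimension.*

The full proof is in Section 4.3.

*Proof outline.* We start from a chain of hidden directions and attach a further chain to each of its links, recursively. Inner chains lie in eigenspaces of $P$ with larger eigenvalues. Until an inner chain has been traversed, its Euclidean residual is much larger than the gradient at the far end of its link. The oracle can then reveal the far end with small probability and still satisfy (1.1). Each call reveals only $O((m+1)/\rho)$ directions on average.

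**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*
$$
\mathcal N(K,\kappa,\sigma,\varepsilon)=\rho\,T^{1+o(1)}\ln(1/\varepsilon)\qquad\text{uniformly as }K\kappa\to\infty .
$$
*In particular, the following hold.*

1. *Fix $b>0$. If $\kappa\ge2$ and $K\le\kappa^b$, then, up to factors polylogarithmic in $\kappa$,*
$$
\frac{\mathcal N}{\rho\ln(1/\varepsilon)}=\min_{i\ge0}\big(K\kappa^{1+i(i+1)/4}\big)^{1/(i+2)} .
$$
2. *If $\kappa>1$ is fixed and $K\to\infty$, then*
$$
\frac{\mathcal N}{\rho\ln(1/\varepsilon)}=\exp\Big((1+o(1))\sqrt{\ln K\,\ln\ln K}\Big).
$$

The first ranges in part 1 are listed below, without the factor $\rho\ln(1/\varepsilon)$ and without logarithms.

| Range | SHANG++ [1] | Minimax complexity |
|---|---|---|
| $1\le K\le\kappa^{3/2}$ | $\kappa^{1/2}K^{1/2}$ | $\kappa^{1/2}K^{1/3}$ |
| $\kappa^{3/2}\le K\le\kappa^{7/2}$ | $\kappa^{1/2}K^{1/2}$ | $\kappa^{5/8}K^{1/4}$ |
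| $\kappa^{7/2}\le K\le\kappa^{6}$ | $\kappa^{1/2}K^{1/2}$ | $\kappa^{4/5}K^{1/5}$ |

**Corollary 3.2.** *There is an absolute constant $\varepsilon_1>0$ with the following property. For $\sigma\ge\underline\sigma>0$ and $\varepsilon\le\varepsilon_1K^{-2/3}$, the minimax expected number of calls for (2.8) on $\mathcal S_{0,1}(P)$, over all dimensions and all $P$, is $\rho K^{1/3}\varepsilon^{-1/2}$ up to factors polylogarithmic in $1/\varepsilon$. These factors may depend on $\underline\sigma$.*

**Remark 3.1 (Exact preconditioners).** The restriction $\kappa>1$ is necessary. If $\nabla^2f=P$, the step $x\leftarrow x-\rho^{-1}P^{-1}g(x)$ contracts $\mathbb E\|\nabla f\|^2$ by the factor $1-1/\rho$. Then $O(\rho\ln(K/\varepsilon))$ calls suffice. Any fixed inexactness of $P$ replaces this logarithm by the factor in part 2 of Corollary 3.1.

## 4. Complexity Analysis

Since $\ln r\ge\ln4>1$, factors such as $C^{m+1}$ and $(m+1)^C$ can be absorbed into $(\ln r)^{C(m+1)}$. We do so without comment.

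### 4.1. Proof of Theorem 2.1

We first record the curvature of the envelopes.

**Lemma 4.1.** *Let $f\in\mathcal S_{\mu,\kappa}(P)$ with $\mu\in\{0,1\}$. Then $f_j\in\mathcal S_{\mu,\kappa}(P_j)$, and $f_j$ is $L_j$-smooth. The function $F_{j,y}$ is $(\Lambda_j/h_j)$-smooth. If $\mu=1$ or $j=0$, then $F_{j,y}\in\mathcal S_{1,\kappa_j}(Q_j)$.*

*Proof.* A closed convex function is $1$-smooth in $\|\cdot\|_S$ if and only if its conjugate is $1$-strongly convex in $\|\cdot\|_{S^{-1}}$ [18, Theorem 5.26]. The conjugates satisfy $f_j^*=f^*+\frac{t_j}2\|\cdot\|^2$. Hence $f_j^*$ is $1$-strongly convex in the metric $(\kappa P)^{-1}+t_jI$. This matrix dominates both $(\kappa P_j)^{-1}$ and $L_j^{-1}I$, which gives the two upper bounds on $D_{f_j}$. If $\mu=1$, then $f_j^*$ is $1$-smooth in the metric $P^{-1}+t_jI=P_j^{-1}$, which gives the lower bound.

The claims for $F_{j,y}$ follow by adding the quadratic term, because $L_j+h_j^{-1}=\Lambda_j/h_j$. ∎

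The next lemma passes from one level to the next.

**Lemma 4.2.** *Suppose that $F=F_{j,y}$ lies in $\mathcal S_{1,\kappa_j}(Q_j)$ and is $(\Lambda_j/h_j)$-smooth, and that $\mathrm{Grad}_j$ satisfies (2.6). Let $p$ minimize $F$, and put*
$$
\Gamma=\frac{\|y-p\|^2}{h_j},\qquad\mathcal E_k=F(x_k^+)-F(p)+\frac12\|v_k-p\|_{Q_j}^2 .
$$
*Then $Z=\mathrm{Solve}_j(y,M)$ satisfies*
$$
\mathbb E\mathcal E_N\le\frac\Gamma{2M},\qquad
\mathbb E\|Z-\nabla f_{j+1}(y)\|^2\le\frac1M\|\nabla f_{j+1}(y)\|^2,\qquad
\sum_{k=1}^NM_k\le\frac{6N\Lambda_j}{\kappa_j}+384M .
$$

*Proof.* We drop the index $j$ from $\alpha,Q,h,\Lambda$. Put $\xi=g_k-\nabla F(x_k)$ and $u=(1-\alpha)v_{k-1}+\alpha x_k$. Then
$$
\tfrac12\|v_k-p\|_Q^2=\tfrac12\|u-p\|_Q^2-\alpha\langle\nabla F(x_k)+\xi,u-p\rangle+\tfrac{\alpha^2}2\|g_k\|_{Q^{-1}}^2 . \tag{4.1}
$$
The definition of $x_k$ gives $\alpha(u-p)=\alpha(x_k-p)+(1-\alpha)(x_k-x_{k-1}^+)$. By strong convexity,
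$$
-\alpha\langle\nabla F(x_k),u-p\rangle\le-\alpha\big[F(x_k)-F(p)+\tfrac12\|x_k-p\|_Q^2\big]+(1-\alpha)\big[F(x_{k-1}^+)-F(x_k)\big].
$$
Also $\|u-p\|_Q^2\le(1-\alpha)\|v_{k-1}-p\|_Q^2+\alpha\|x_k-p\|_Q^2$. Insert both bounds in (4.1) and add the estimate of Lemma 2.1. The terms with $\|g_k\|^2_{Q^{-1}}$ cancel, since $\alpha^2/2=1/(16\kappa_j)$. We obtain
$$
\mathcal E_k\le(1-\alpha)\mathcal E_{k-1}-\frac h{8\Lambda}\|\nabla F(x_k)\|^2+2\alpha^2h\|\xi\|^2-\alpha\langle\xi,u-p\rangle . \tag{4.2}
$$

Let $\mathcal F_k$ be the information available before $g_k$ is computed, and let $\bar\xi=\mathbb E[\xi\mid\mathcal F_k]$. The point $u$ is a convex combination of $v_{k-1}$ and $x_{k-1}^+$, so $\|u-p\|_Q^2\le2\mathcal E_{k-1}$. Young's inequality and $Q^{-1}\preceq hI$ give
$$
|\langle\bar\xi,u-p\rangle|\le h\|\bar\xi\|^2+\tfrac12\mathcal E_{k-1}.
$$
Thus (2.6) and (4.2) imply
$$
\mathbb E[\mathcal E_k\mid\mathcal F_k]\le\Big(1-\frac\alpha2\Big)\mathcal E_{k-1}-\frac h{8\Lambda}\|\nabla F(x_k)\|^2+\frac{3\alpha^2h}{M_k}\|\nabla f_j(x_k)\|^2 .
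$$

In the sum $\nabla F(x_k)=[\nabla f_j(x_k)-\nabla f_j(p)]+(x_k-p)/h$, the two terms have a nonnegative inner product. Hence $\|\nabla f_j(x_k)-\nabla f_j(p)\|\le\|\nabla F(x_k)\|$. With (2.4), this gives
$$
h\|\nabla f_j(x_k)\|^2\le2\Gamma+2h\|\nabla F(x_k)\|^2 .
$$
Since $M_k\ge6\Lambda/\kappa_j$, we have $6\alpha^2/M_k\le1/(8\Lambda)$. The terms with $\nabla F(x_k)$ are absorbed, and
$$
\mathbb E\mathcal E_k\le(1-\alpha/2)\,\mathbb E\mathcal E_{k-1}+6\alpha^2\Gamma/M_k .
$$

Initially, $\mathcal E_0\le2[F(y)-F(p)]\le\Lambda\Gamma$. Using $1-\alpha/2\le(1-\alpha/4)^2$, we get
$$
\mathbb E\mathcal E_N\le e^{-\alpha N/2}\Lambda\Gamma+\frac{\alpha\Gamma}{16M}\sum_{k=1}^N(1-\alpha/4)^{N-k}\le\frac\Gamma{2M}.
$$
The second claim follows from $\|Z-\nabla f_{j+1}(y)\|^2=\|v_N-p\|^2/h^2\le2\mathcal E_N/h$ and $\Gamma=h\|\nabla f_{j+1}(y)\|^2$. The third is a geometric sum. ∎

**Lemma 4.3.** *Under the assumptions of Lemma 4.2, $\mathrm{Grad}_{j+1}(y,M)$ satisfies (2.6). In expectation it makes at most two calls to $\mathrm{Solve}_j$, and their precision arguments sum to at most $32J^3M$.*

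*Proof.* Regard all of $Z_0,\dots,Z_J$ as generated independently of $\iota$. Write $G$ for the output and $\bar G=\nabla f_{j+1}(y)$. The expectation telescopes to $\mathbb EG=\mathbb EZ_J$. By Lemma 4.2, the squared bias is at most $2^{-J}\|\bar G\|^2/M\le\alpha_{j+1}\|\bar G\|^2/M$.

The same lemma and the triangle inequality in $L^2$ give
$$
\|G-\bar G\|_{L^2}\le\|Z_0-\bar G\|_{L^2}+\sum_{i=1}^J2^{i/2}\|Z_i-Z_{i-1}\|_{L^2}\le\frac{1+(1+\sqrt2)J}{4J\sqrt M}\|\bar G\|\le\frac{\|\bar G\|}{\sqrt M}.
$$
The expected number of calls is $\sum_{i=0}^J2^{-i}\le2$. The expected sum of their arguments is $16(J+1)J^2M\le32J^3M$. ∎

We now prove the theorem.

*Accuracy.* The estimate $\mathrm{Grad}_0$ is unbiased and satisfies (2.6). By Lemmas 4.1 and 4.3, every $\mathrm{Grad}_j$ satisfies (2.6). The function $f_{m+1}$ is $1$-smooth. It is $\frac12$-strongly convex because $t_{m+1}<1$. Hence
$$
\|y-\nabla f_{m+1}(y)-x^\star\|\le\tfrac12\|y-x^\star\|,\qquad\|\nabla f_{m+1}(y)\|\le\|y-x^\star\| .
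$$
Each step of the main loop therefore multiplies $\mathbb E\|y-x^\star\|^2$ by at most $(\frac12+\frac14)^2<e^{-1/2}$. Since $f$ is $L$-smooth and $1$-strongly convex, (1.3) follows.

*Cost.* Put $H=384\cdot32J^3$, and note that $\alpha_1^{-1}\le r$ and $J\le C\ln r$. A call $\mathrm{Grad}_{j+1}(\cdot,M)$ passes arguments of size at most $32J^2M/\alpha_1$ to $\mathrm{Solve}_j$. If $j\ge1$, these calls pass precisions of size at most $6r^{m+2}+HM$ to $\mathrm{Grad}_j$. So every argument of a call to $\mathrm{Solve}$ is at most $r^{C(m+1)}$. By (2.3), the iteration counts at level $j$ are bounded by numbers $N_j$ with
$$
N_0\le Cs(m+1)\ln r,\qquad N_j\le C\sqrt\kappa\,(m+1)\ln r\le Cr\ln r\quad(j\ge1).
$$

By Lemmas 4.2 and 4.3, $\mathrm{Grad}_{j+1}(\cdot,M)$ makes at most $2N_j$ calls to $\mathrm{Grad}_j$ in expectation. Their expected total precision is at most $12N_j\Lambda_j/\kappa_j+HM$. By induction, each call $\mathrm{Grad}_j(\cdot,M)$ that occurs has expected cost at most $\rho(B_j+2H^jM)$, where
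$$
B_0=0,\qquad B_{j+1}=2N_jB_j+24N_jH^j\Lambda_j/\kappa_j . \tag{4.3}
$$
Here $B_1=24N_0$. For $j\ge1$, (2.3) gives $\Lambda_j/\kappa\le49(m+1)^2(\ln r)\,sr^{j-1}$, so
$$
\frac{B_{j+1}}{sr^j}\le C(\ln r)\frac{B_j}{sr^{j-1}}+C(m+1)^2(\ln r)^2H^j .
$$
Thus $B_{m+1}\le T(\ln r)^{C(m+1)}$, and one step of the main loop costs at most $\rho T(\ln r)^{C(m+1)}$. The loop has at most $C(m+1)^2(\ln r)\ln(1/\varepsilon)$ steps. This proves Theorem 2.1. ∎

### 4.2. Proof of Theorem 2.2

Multiply $f$ and $g$ by $\kappa=2/\varepsilon$. Then $f\in\mathcal S_{0,\kappa}(P)$, and the target error is $2\|x_0-x^\star\|_P^2$. We use level $0$ of Section 2.1 with $L=K\kappa$, but now take $s=(2K)^{1/3}$.

We have $t_1=(s^2-1)/L\le1$, so $\frac12I\preceq P_1\preceq P$. By Lemma 4.1, $f_1\in\mathcal S_{0,\kappa}(P_1)$, and $f_1$ is $(s\kappa/2)$-smooth. Hence Lemma 2.1 applies to $f_1$ with
$$
(Q,h,\kappa',\Lambda)=(P_1,2,\kappa,s\kappa).
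$$
Lemmas 4.2 and 4.3 apply with $j=0$.

*The method.* Let $N=\lceil3/\alpha_1\rceil\le4/\alpha_1$ and $x_0^+=v_0=x_0$. For $k=1,\dots,N$, compute
$$
x_k=\frac{(k-1)x_{k-1}^++2v_{k-1}}{k+1},\qquad g_k=\mathrm{Grad}_1(x_k,4s),\qquad v_k=v_{k-1}-\frac k{16\kappa}P_1^{-1}g_k,
$$
and obtain $x_k^+$ from (2.5). Then run $\mathrm{Solve}_0(x_N^+,1)$, and let $\hat x$ be its last corrected iterate $x^+$.

*Accuracy.* Put $\omega_k=k(k+1)/2$, $\xi=g_k-\nabla f_1(x_k)$, and
$$
\mathcal E_k=\omega_k[f_1(x_k^+)-f(x^\star)]+8\kappa\|v_k-x^\star\|_{P_1}^2 .
$$
Convexity gives
$$
\omega_k[f_1(x_k)-f(x^\star)]-\omega_{k-1}[f_1(x_{k-1}^+)-f(x^\star)]\le k\langle\nabla f_1(x_k),v_{k-1}-x^\star\rangle .
$$
Expand the square in $\mathcal E_k$, and use Lemma 2.1 and $k^2\le2\omega_k$. This yields
$$
\mathcal E_k\le\mathcal E_{k-1}-\frac{\omega_k}{4s\kappa}\|\nabla f_1(x_k)\|^2+\frac{\omega_k}{2\kappa}\|\xi\|^2-k\langle\xi,v_{k-1}-x^\star\rangle .
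$$
By (2.6), the conditional mean of the third term is at most $\frac{\omega_k}{8s\kappa}\|\nabla f_1(x_k)\|^2$. For the conditional bias $\bar\xi$, Young's inequality gives
$$
k|\langle\bar\xi,v_{k-1}-x^\star\rangle|\le\frac{\mathcal E_{k-1}}N+\frac{Nk^2}{16\kappa}\|\bar\xi\|^2\le\frac{\mathcal E_{k-1}}N+\frac{\omega_k}{8s\kappa}\|\nabla f_1(x_k)\|^2 .
$$
Therefore $\mathbb E\mathcal E_N\le(1+1/N)^N\mathcal E_0\le8e\kappa\|x_0-x^\star\|_P^2$. Since $\omega_N\ge36\kappa$, the point $y=x_N^+$ satisfies
$$
\mathbb E[f_1(y)-f(x^\star)]\le\|x_0-x^\star\|_P^2 .
$$
In the final solve, $\Gamma/2=f_1(y)-f(p)\le f_1(y)-f(x^\star)$. Since $f\le F_{0,y}$, Lemma 4.2 gives $\mathbb E[f(\hat x)\mid y]\le f_1(y)+\Gamma/2$. The error at most doubles, which meets the target.

*Cost.* Here $N_0\le Cs\ln L$ and $H\le C\ln^3L$. By (4.3), each call to $\mathrm{Grad}_1$ costs at most $C\rho s\ln^3L$ in expectation. The final solve costs no more, and $N\le C\sqrt\kappa$. This proves Theorem 2.2. ∎

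### 4.3. Proof of Theorem 3.1

In this subsection constants may depend on $\underline\kappa$ and $\underline\sigma$. Put
$$
c=(\kappa-1)/7,\qquad\tau=\min\{\underline\sigma,1\}.
$$
Fix a depth $q\ge0$ and positive integers $\ell_0,\dots,\ell_q$ with $\ell_0\le\dots\le\ell_{q-1}$. They are chosen at the end. Let
$$
\nu_j=1+c/\ell_j^2,\qquad\vartheta_j=\sqrt2\,(1+\ell_j/\sqrt c).
$$

**Nested chains.** A *block of level $j$* is a list of $n_j$ consecutive coordinates. Among them are $\ell_j+1$ *nodes of level $j$*, including the first and the last coordinate. For $j=0$ there are no other coordinates. For $j\ge1$, the coordinates $V(i,i')$ strictly between two consecutive nodes $i<i'$ form a block of level $j-1$. Thus $n_0=\ell_0+1$ and $n_j=\ell_j(n_{j-1}+1)+1$, so
$$
\ell_0\cdots\ell_j\le n_j\le3^{j+1}\ell_0\cdots\ell_j . \tag{4.4}
$$

Call a pair $(i,i')$ of consecutive nodes in a block a *link*, and put
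$$
\delta_{i,i'}(z)=\sqrt c\,(z_i-z_{i'})-\beta_jz_{i+1}.
$$
Define positive definite matrices $A_j\in\mathbb R^{n_j\times n_j}$ recursively by
$$
z^\top A_jz=\nu_j\sum_iz_i^2+\sum_{(i,i')}\Big(\delta_{i,i'}(z)^2+z_{V(i,i')}^\top A_{j-1}z_{V(i,i')}\Big),
$$
where the sums run over the nodes and links of level $j$. For $j=0$, the last term is absent and $\beta_0=0$. For $j\ge1$,
$$
\beta_j=\Big(\frac c{(1+2c)\gamma_{j-1}}\Big)^{1/2},\qquad\text{where }\gamma_j:=(A_j^{-1})_{11}.
$$

**Lemma 4.4.** *We have $I\preceq A_j\preceq\kappa I$, and $A_j\succeq\nu_jI$ for $j<q$. Moreover,*
$$
(A_j^{-1})_{n_jn_j}=\gamma_j,\qquad(A_j^{-1})_{1n_j}\ge e^{-\vartheta_j}\gamma_j .
$$

*Proof.* The lower bounds on $A_j$ follow from $\nu_j\ge1$ and $\nu_0\ge\dots\ge\nu_{q-1}$. For $j\ge1$ and $a\in\mathbb R$,
$$
\min_y\big\{(a-\beta_jy_1)^2+y^\top A_{j-1}y\big\}=\frac{a^2}{1+\beta_j^2\gamma_{j-1}} .
$$
Hence the Schur complement of $A_j$ on its level-$j$ nodes is $\nu_jI+c_j\Delta$, where $\Delta$ is the graph Laplacian of a path and $c/2\le c_j\le c$. This also holds for $j=0$. The inverse of the Schur complement is the corresponding submatrix of $A_j^{-1}$. The symmetry of the path gives the equality in the lemma.

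The first column of this inverse has entries proportional to $\cosh((\ell_j-i+\frac12)\theta)$ for $0\le i\le\ell_j$, where $2\cosh\theta=2+\nu_j/c_j$. Its last entry is therefore at least $e^{-\ell_j\theta}\gamma_j$. Since $\theta^2\le2\nu_j/c$, we have $\ell_j\theta\le\vartheta_j$.

Finally, $\gamma_j\ge1/(\nu_j+c_j)\ge1/(1+2c)$, so every $\beta_j^2\le c$. Each square $\delta_{i,i'}^2$ involves at most three coordinates, with coefficients of size at most $\sqrt c$. Over all levels, each coordinate occurs in at most two squares. Thus $A_j\preceq(1+c+6c)I=\kappa I$. ∎

Write $A=A_q$ and $n=n_q$, and let $\mathbf e_i$ denote the coordinate vectors. The next lemma shows that an unfinished inner chain carries a large residual.

**Lemma 4.5.** *Let $(i,i')$ be a link of level $j\ge1$, and let $V=V(i,i')$. If $z\in\mathbb R^n$ and $z_{i'-1}=0$, then*
$$
c\,\delta_{i,i'}(z)^2\le2\ell_{j-1}^2e^{2\vartheta_{j-1}}\|(Az-\mathbf e_1)_V\|^2 .
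$$

*Proof.* Put $\delta=\delta_{i,i'}(z)$ and $y=(Az-\mathbf e_1)_V$. The first global coordinate is not in $V$. In the local numbering of $V$ we therefore have $y=A_{j-1}z_V-\beta_j\delta\,\mathbf e_1$. Solving for the last coordinate gives
$$
0=z_{i'-1}=\beta_j\delta\,(A_{j-1}^{-1})_{1n_{j-1}}+\langle A_{j-1}^{-1}\mathbf e_{n_{j-1}},y\rangle .
$$
By Lemma 4.4, $\|A_{j-1}^{-1}\mathbf e_{n_{j-1}}\|^2\le\gamma_{j-1}/\nu_{j-1}$. Hence
$$
\beta_j^2\gamma_{j-1}\delta^2\le e^{2\vartheta_{j-1}}\|y\|^2/\nu_{j-1}.
$$
Now use $\beta_j^2\gamma_{j-1}=c/(1+2c)$ and $(1+2c)/\nu_{j-1}\le2\ell_{j-1}^2$. ∎

**The objective.** Define weights $w_0\ge\dots\ge w_q=1$ by
$$
\frac{w_{j-1}^2}{w_j^2}=\frac{8(q+1)}{\tau^2}\,e^{2\vartheta_{j-1}}\ell_{j-1}^2n_{j-1}. \tag{4.5}
$$
Let $W$ be the diagonal $n\times n$ matrix with entry $w_j$ at each node of level $j$. Let $u_1,\dots,u_n$ be unit vectors in $\mathbb R^{d'}$, and define $Uz=(z_1u_1,\dots,z_nu_n)\in\mathbb R^{nd'}$. Take $x_0=0$, $P=W^2\otimes I_{d'}$, and
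$$
f(x)=\tfrac12\|x\|_P^2+\tfrac12z^\top(A-I)z-z_1,\qquad z=WU^\top x .
$$
Since $\|z\|\le\|x\|_P$, Lemma 4.4 gives $f\in\mathcal S_{1,\kappa}(P)$. Also $I\preceq P\preceq w_0^2I$, and
$$
\nabla f(x)=Px+UW\big((A-I)z-\mathbf e_1\big),\qquad U^\top\nabla f(x)=W(Az-\mathbf e_1). \tag{4.6}
$$
The minimizer is $x^\star=UW^{-1}z^\star$, where $z^\star=A^{-1}\mathbf e_1$. It satisfies
$$
\|x^\star\|_P\le1,\qquad z_n^\star\ge e^{-\vartheta_q}\gamma_q,\qquad f(0)-f(x^\star)=\gamma_q/2\le1/2 .
$$

For $0<\eta\le z_n^\star/4$, define the progress of a point by
$$
\pi(x)=\max\{i:|z_i|>\eta\|x\|_P\},\qquad\max\emptyset=0 .
$$
If $\pi(x)<n$, then
$$
f(x)-f(x^\star)\ge\tfrac14e^{-2\vartheta_q}[f(0)-f(x^\star)],\qquad\|\nabla f(x)\|\ge\tfrac14z_n^\star\|x\|_P . \tag{4.7}
$$
To see this, note that $\|\nabla f(x)\|\ge\|\nabla f(x)\|_{P^{-1}}\ge\|x-x^\star\|_P$. If $\|x\|_P>2$, both claims follow from $\|x-x^\star\|_P\ge\|x\|_P/2>1$. Otherwise $|z_n|\le z_n^\star/2$. Both claims then follow from $\|x-x^\star\|_P\ge|z_n-z_n^\star|$ and
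$$
f(x)-f(x^\star)\ge\tfrac12\|z-z^\star\|_A^2\ge\frac{(z_n-z_n^\star)^2}{2\gamma_q}.
$$

**The oracle.** Suppose that $k=\pi(x)<n$. Let $\tilde z$ be $z$ with all coordinates beyond $k$ set to zero, and put $\zeta=(A-I)\tilde z-\mathbf e_1$.

A link $(i,i')$ has $\delta_{i,i'}(\tilde z)\ne0$ only if $i\le k$. So the only coordinates of $\zeta$ beyond $k+1$ that can be nonzero are the ends $i'$ of links with $i\le k\le i'-2$. Each level $j\ge1$ has at most one such link, and level $0$ has none. For this link,
$$
i'\le k+1+n_{j-1},\qquad\tilde z_{i'-1}=0,\qquad\zeta_{i'}=-\sqrt c\,\delta_{i,i'}(\tilde z).
$$
Put $R_j=w_j\zeta_{i'}U\mathbf e_{i'}$, or $R_j=0$ if level $j$ has no such link. By (4.6), $\nabla f(x)=R_0+\sum_{j=1}^qR_j+R_*$, where
$$
R_0=Px+UW\sum_{i\le k+1}\zeta_i\mathbf e_i,\qquad R_*=UW(A-I)(z-\tilde z).
$$

Let $\psi=(1+\tau^2)/\rho\le1$. At each call, draw independent Bernoulli variables $\chi,\chi_j,\chi_*$ with means $\psi$, $1/n_{j-1}$ and $1/n$, and return
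$$
g(x)=\frac\chi\psi\Big(R_0+\sum_{j=1}^qn_{j-1}\chi_jR_j+n\chi_*R_*\Big). \tag{4.8}
$$
If $\pi(x)=n$, return $\chi\nabla f(x)/\psi$.

**Lemma 4.6.** *If $\eta$ is small enough, depending only on $A$, $W$, $q$ and $\tau$, then this oracle is unbiased and satisfies (1.1).*

*Proof.* Unbiasedness and the case $\pi(x)=n$ are immediate. Let $\pi(x)<n$. By (4.7),
$$
\|z-\tilde z\|\le\sqrt n\,\eta\|x\|_P\le\frac{4\sqrt n\,\eta}{z_n^\star}\|\nabla f(x)\| .
$$
For small $\eta$, this and (4.6) give
$$
n\|R_*\|^2\le\frac{\tau^2}{q+1}\|\nabla f(x)\|^2,\qquad\|W(A\tilde z-\mathbf e_1)\|\le2\|\nabla f(x)\| .
$$
All coordinates inside a link of level $j$ have weight at least $w_{j-1}$. Lemma 4.5, applied to $\tilde z$, and (4.5) therefore give
$$
n_{j-1}\|R_j\|^2\le8n_{j-1}\ell_{j-1}^2e^{2\vartheta_{j-1}}\frac{w_j^2}{w_{j-1}^2}\|\nabla f(x)\|^2=\frac{\tau^2}{q+1}\|\nabla f(x)\|^2 .
$$
The bracket in (4.8) has mean $\nabla f(x)$ and variance at most $\tau^2\|\nabla f(x)\|^2$. Hence $\mathbb E\|g(x)\|^2\le\psi^{-1}(1+\tau^2)\|\nabla f(x)\|^2=\rho\|\nabla f(x)\|^2$. ∎

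We next bound the progress of an arbitrary algorithm.

**Lemma 4.7.** *If $w_0^2\le K$ and $\varepsilon<\frac18e^{-2\vartheta_q}$, then*
$$
\mathcal N(K,\kappa,\sigma,\varepsilon)\ge\frac{\rho n}{64(q+2)} .
$$

*Proof.* Fix $\eta$ as in Lemma 4.6, and draw the $u_i$ independently and uniformly from the unit sphere. Put
$$
\bar N=\frac n{8\psi(q+2)},\qquad N=\lfloor\bar N\rfloor .
$$
Suppose that an algorithm makes at most $\bar N/4$ expected calls on every instance. By Markov's inequality, it stops within $N$ calls with probability at least $3/4$. After it stops, we regard its output as every later query.

From the Bernoulli variables of call $t$, form
$$
X_t=\chi\Big(1+\sum_{j=1}^qn_{j-1}\chi_j+n\chi_*\Big),\qquad k_t=\min\{n,X_1+\dots+X_t\},\qquad k_0=0 .
$$
Then $\mathbb EX_t=\psi(q+2)$, so $\mathbb P(k_N=n)\le1/8$.

Condition on all Bernoulli variables and on the internal randomness of the algorithm. Consider a modified run in which, at call $t$, the maximum defining $\pi$ is restricted to $i\le k_{t-1}$. By (4.8) and induction, the $t$-th query $\bar x_t$ of this run is a function of $u_1,\dots,u_{k_{t-1}}$ only. For $i>k_{t-1}$, independence and Chebyshev's inequality give
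$$
\mathbb P\big(|z_i(\bar x_t)|>\eta\|\bar x_t\|_P\big)\le\frac1{d'\eta^2}.
$$
Take $d'\ge8n(N+1)/\eta^2$. With probability at least $7/8$, we then have $\pi(\bar x_t)\le k_{t-1}$ for all $t\le N+1$. On this event, the modified and actual runs coincide up to query $N+1$.

Combining the three events, the output satisfies $\pi(\hat x)<n$ with probability at least $1/2$. By (4.7), the expected relative error is at least $\frac18e^{-2\vartheta_q}>\varepsilon$. So (1.3) fails for some choice of the $u_i$. Finally, $\psi\le2/\rho$ gives $\bar N/4\ge\rho n/(64(q+2))$. ∎

**Choice of the lengths.** In all cases take
$$
\ell_q=\big\lceil\tfrac18\sqrt c\,\ln(1/\varepsilon)\big\rceil .
$$
Then $e^{-2\vartheta_q}\ge e^{-3(1+c^{-1/2})}\sqrt\varepsilon$. The condition on $\varepsilon$ in Lemma 4.7 therefore holds for $\varepsilon\le\varepsilon_0(\underline\kappa)$. Since $c\ge\kappa/C$, (2.3) also gives
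$$
\ell_q\ge\frac{r\ln(1/\varepsilon)}{C(m+1)\sqrt{\ln r}} . \tag{4.9}
$$
Let $\lambda=C_1\ln r$, where $C_1\ge2$ is fixed below.

*Case 1: $T\le r\lambda^m$.* Take $q=0$. Then $w_0=1$ and $n\ge\ell_q$. Lemma 4.7, (4.9) and $r\ge T\lambda^{-m}$ prove the theorem.

*Case 2: $T=sr^m>r\lambda^m$.* Since $s\le r$, we have $m\ge1$ and $r>\lambda$. If $m=1$, we also have $s>\lambda$. Take $q=m$ and
$$
\ell_0=\lceil s/\lambda\rceil,\qquad\ell_1=\dots=\ell_{m-1}=\ell:=\lceil r/\lambda\rceil .
$$
Then $\ell_0\le\ell\le2r/\lambda\le7(m+1)\sqrt\kappa$. Hence $\vartheta_j\le C(m+1)$ for $j<m$, with $C$ independent of $C_1$. Multiplying the ratios (4.5) and using (4.4), we find
$$
w_0^2\le e^{C_2m(m+1)}\,\ell_0^{m+2}\,\ell^{\,m(m+3)/2-2},
$$
where $C_2$ is independent of $C_1$.

If $m=1$, the exponent of $\ell$ is zero and $\ell_0\le2s/\lambda$. If $m\ge2$, that exponent is at least $m(m+1)/2$ and $\ell_0\le s$. In both cases, (2.1) gives
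$$
w_0^2\le e^{C_2m(m+1)}(2/\lambda)^{m(m+1)/2}\,s^{m+2}r^{m(m+3)/2-2}=\big(2e^{2C_2}/\lambda\big)^{m(m+1)/2}\frac L{r^2}.
$$
Choose $C_1=2e^{2C_2}$. Then $w_0^2\le L/r^2\le K$, so Lemma 4.7 applies. By (4.4) and (4.9),
$$
n\ge sr^{m-1}\lambda^{-m}\ell_q\ge T(\ln r)^{-C(m+1)}\ln(1/\varepsilon).
$$
This proves Theorem 3.1. ∎

### 4.4. Proof of Corollaries 3.1 and 3.2

As $L\to\infty$, we have $r\to\infty$. If $m\ge1$, then $\ln T\ge\frac12(m+1)\ln r$. If $m=0$, then $T=\sqrt L$ and $\ln r\le(1+o(1))\ln T$. Hence $(\ln r)^{C(m+1)}=T^{o(1)}$. Theorems 2.1 and 3.1 give the first claim of Corollary 3.1.

For part 1, $L\le\kappa^{b+1}$ and (2.1) imply $m(m+3)\le4(b+1)$. So the gap between the two theorems is polylogarithmic in $\kappa$, and so is $r/\sqrt\kappa$. The representation (2.1) and the identity (2.2) remain valid with $\sqrt\kappa$ in place of $r$. They show that the minimum in part 1 is attained at the bounded index $i$ determined by
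$$
\kappa^{i(i+3)/4}<K\kappa\le\kappa^{(i+1)(i+4)/4}.
$$
That minimum thus agrees with $T$ up to polylogarithmic factors. These inequalities also give the ranges in the table.

For part 2, $\ln r=(\frac12+o(1))\ln\ln K$, and (2.1) gives $m=(1+o(1))\sqrt{2\ln K/\ln r}$. Therefore
$$
\ln T=(1+o(1))\,m\ln r=(1+o(1))\sqrt{\ln K\ln\ln K}.
$$

The upper bound in Corollary 3.2 is Theorem 2.2. For the lower bound, let $\varepsilon_0=\varepsilon_0(2)$, $\varepsilon_1=\varepsilon_0/4$ and $\kappa=\varepsilon_0/(2\varepsilon)$. Then $\kappa\ge2K^{2/3}$. Given $f\in\mathcal S_{1,\kappa}(P)$, apply an algorithm that guarantees (2.8) to $f/\kappa$. Its output satisfies
$$
\mathbb E[f(\hat x)-f(x^\star)]\le\varepsilon\kappa\|x_0-x^\star\|_P^2\le\varepsilon_0[f(x_0)-f(x^\star)] .
$$
Its worst-case cost is therefore at least $\mathcal N(K,\kappa,\sigma,\varepsilon_0)$. By part 1, this is $\rho\sqrt\kappa\,K^{1/3}$ up to polylogarithmic factors. ∎

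## 5. Conclusion

An inexact preconditioner remains useful when multiplicative noise is controlled only in the Euclidean norm, but its deterministic gain cannot be recovered in full. For $\kappa$ bounded away from $1$, $\sigma$ bounded away from $0$ and small $\varepsilon$, the function $T$ in (1.2) gives the dimension-free minimax complexity up to a factor $T^{o(1)}$. Multilevel SHANG++ attains it.

The results count expected gradient calls and assume known parameters and a fixed preconditioner. We have not tested the method numerically. The lower bound concerns general MNS oracles, so it does not exclude faster methods that use function values, finite-sum structure, or coordinatewise noise bounds. Three questions remain open: the sharp dependence as $\sigma\to0$, the convex complexity for $\varepsilon\gg K^{-2/3}$, and the cost when $P$ must be learned during the run, as in Adam-type methods.

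## References

[1] Y. Yu, L. Chen, M. Feng, SHANG++: Robust stochastic acceleration under multiplicative noise, arXiv:2603.09355, 2026.

[2] S. Vaswani, F. Bach, M. Schmidt, Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron, AISTATS, 2019.

[3] K. Gupta, J. W. Siegel, S. Wojtowytsch, Nesterov acceleration despite very noisy gradients, NeurIPS, 2024.

[4] J. Hermant, M. Renaud, J.-F. Aujol, C. Dossal, A. Rondepierre, Gradient correlation is a key ingredient to accelerate SGD with momentum, arXiv:2410.07870, 2024.

[5] Y. Yu, L. Chen, M. Feng, Adam-SHANG: A convergent Adam-type method for stochastic smooth convex optimization, arXiv:2605.12878, 2026.

[6] A. Mishkin, M. Pilanci, M. Schmidt, Faster convergence of stochastic accelerated gradient descent under interpolation, arXiv:2404.02378, 2024.

[7] S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt, S. Lacoste-Julien, Fast and furious convergence: Stochastic second-order methods under interpolation, AISTATS, 2020.

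[8] M. Ainsworth, C. Glusa, Is the multigrid method fault tolerant? The multilevel case, arXiv:1607.08502, 2016.

[9] A. Vasin, A. Tyurin, A. Gasnikov, Adaptive first-order methods with composite gradient error, arXiv:2610.24863, 2026.

[10] A. Vasin, A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643, 2026.

[11] H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, NeurIPS, 2015.

[12] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: Efficient gradient methods for objectives with multiple scales, COLT, 2022.

[13] J. H. Blanchet, P. W. Glynn, Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization, Winter Simulation Conference, 2015.

[14] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Stochastic bias-reduced gradient methods, NeurIPS, 2021.

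[15] Y. Nesterov, Lectures on Convex Optimization, Springer, 2018.

[16] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Mathematical Programming 199 (2023) 165–214.

[18] A. Beck, First-Order Methods in Optimization, SIAM, 2017.
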